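# Computational Limits of the Relaxed Drift Diffusion Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Directional trends in a continuous trait often differ between lineages. The relaxed drift model of Gill et al. (2015) infers where the trend changes, and keeps its rates identifiable by requiring one child of every branch to inherit the parental rate. For given change locations, the likelihood takes time linear in the number of tips $N$. We determine how far this efficiency extends to unknown locations, using fixed trees with two sampling dates and $M$ traits.

First, on a balanced tree with one change and an estimated ancestral rate, the published sampler needs $N^{\Omega(\log N)}$ steps to move between two modes of nonvanishing posterior probability. Second, for each fixed $r$ we construct a tree of height $O(N)$ on which every sampler that revises the changes at no more than $r$ nodes per step has mixing time $e^{\Omega(N)}$. Third, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm samples the posterior if $M$ may grow or branches may be very long. For fixed $M$, a known diffusion matrix and inputs of magnitude $B$, time $(NB)^{O(M)}$ suffices, and this exponent is optimal up to a constant under the randomized exponential time hypothesis. All these sampling bounds use data drawn from the model itself.

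Finally, the least number of changes that produces given tip means is NP-hard to approximate within $N^{1-\varepsilon}$. Without the inheritance requirement, it can be approximated within a factor of 3.

## 1 Introduction

Brownian diffusion along a phylogeny is the usual starting point for modeling continuous traits (Felsenstein, 1985). When tips are sampled at different dates, as is common for viruses, the data can also reveal a trend. Gill et al. (2015) let this trend change at an unknown set of nodes. To keep the rates identifiable, they forbid both children of a node from changing at once. We call this the *inheritance rule*.

Their method has two computational parts. A peeling algorithm evaluates the likelihood in $O(NM^2)$ operations. A Markov chain adapted from random local clocks (Drummond and Suchard, 2010) then explores the change locations one node at a time. The authors describe this search as efficient, and they rely on it to weigh the two children of a node against each other. They also suspect that the rule can distort rate estimates, and they call for alternatives.

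Earlier work gives some reason to expect an easy search. For contemporaneous tips, Bastide et al. (2017) identify minimal shift configurations with most parsimonious colorings, which dynamic programming finds quickly (Fitch, 1971; Sankoff, 1975). Algorithms for slope changes in ordinary time series are studied by Fearnhead et al. (2019) and Narula and Dey (2026). Local samplers for variable selection mix rapidly under suitable conditions on the design and signal (Yang et al., 2016).

Known negative results concern other problems. These include finding a maximum likelihood tree (Roch, 2006), optimizing a substitution likelihood on a fixed tree (Foroughmand-Araabi and Goliaei, 2026), sampling topologies given data from a mixture (Mossel and Vigoda, 2005), and sampling regression trees (Kim and Ročková, 2023). We know of no earlier complexity or mixing bound for relaxed drift.

The closest precedent is Lerner and Parr (2001), who encode Subset Sum in a switching Gaussian network. We borrow that idea. Their reduction prescribes the increment that each switch produces and observes the total. Neither is possible here, because every drift change is a free real vector and ancestral traits are hidden. One extra change would seem enough to repair a wrong sum.

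Our main observation is that the inheritance rule prevents this repair. A serially sampled clade that starts from the wrong ancestral value cannot recover without changing rate in every one of its cherries. We turn this rigidity into lower bounds for all local samplers and for all algorithms, after first examining the published sampler on a simpler example.

## 2 Methods

We fix a rooted bifurcating tree with $N$ tips. Node $i$ has date $h_i$, and branch $i$ joins it to its parent and has length $t_i=h_i-h_{pa(i)}>0$. A *cherry* is a node whose two children are tips. The *stem* of a clade is the branch above its top node. For trait vectors, $\|\cdot\|$ is the maximum norm. "With high probability" means with probability tending to one over the data as $N\to\infty$. All proofs are in the Appendix.

### 2.1 Drift Changes and Priors

Branch $i$ has drift rate $\mu_i\in\mathbb R^M$, and an unobserved branch above the root has rate $\mu_{\rm MRCA}$. At each internal node $v$, an indicator $\delta_v\in\{-1,0,1\}$ specifies which child, if either, changes rate. A changed branch has $\mu_i=\mu_{pa(i)}+\alpha_i$, and every other branch *inherits* its parent's rate. The number of changes is $K=\sum_v|\delta_v|$.

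Starting from the root trait, the mean satisfies $f(i)=f(pa(i))+t_i\mu_i$. The tip data $Y$ are Gaussian with means $f(i)$ and
$$\operatorname{Cov}(Y_{ik},Y_{jl})=V_{ij}(P^{-1})_{kl},$$
where $V_{ij}$ is the length of the path from the root that tips $i$ and $j$ share. A parameter $\theta$ consists of $\delta$, the rates, the root trait and $P$.

Our prior $\Pi$ has the form used by Gill et al. (2015), with fixed constants $\sigma,\phi>0$:

- $K$ is Poisson with mean $\log 2$, conditioned on its possible range, and $\delta$ is uniform given $K$.
- $\mu_{\rm MRCA}$ and the $\alpha_i$ are independent $\mathcal N(0,\sigma^2I)$.
- Given $P$, the root trait is $\mathcal N(0,(\phi P)^{-1})$.
- Either $P=I$ is known, or $P$ is Wishart with identity scale and $M+1$ degrees of freedom.

Results hold for both treatments of $P$ unless stated otherwise. Data *drawn from the model* always have true $P=I$ and root trait $0$.

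For comparison, the *unrestricted model* gives each $\delta_v$ a fourth state in which both children change. There $K$ counts changed branches, and the prior is defined in the same way.

### 2.2 Inheritance and Rigidity

The *line* of branch $i$ is the affine function of date that has slope $\mu_i$ and value $f(i)$ at $h_i$. An inheriting branch has the same line as its parent. By following inheriting children, we see that **the line of every branch passes through $(h_s,f(s))$ for some tip $s$ below it**.

**Definition:** An *anchor* of size $q$ is a clade whose tips form $q$ cherries. Each cherry has date $-1$, with one tip at date $0$ and one at date $1$. The remaining nodes have dates in $[-2,-1)$, and all branches have length at least $1/q$. The shape is otherwise arbitrary.

**Claim 1.** *Let an anchor be attached to node $u$, and let $\ell$ be an affine function of date. Suppose that $\|f(s)-\ell(h_s)\|\le\eta$ at every tip $s$ of the anchor, and that one of its cherries has $\delta_v=0$. Then*
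$$\|f(u)-\ell(h_u)\|\le4\eta|h_u|.$$
*At date $0$, the line of the anchor's stem is also within $4\eta|h_u|$ of $\ell$.*

Thus an anchor fixes the hidden mean at $u$ for all configurations with fewer than $q$ changes.

### 2.3 Encoding a Sum in a Tree

Let $w_1,\dots,w_n,w\in\mathbb Z^M$ have norm at most $W$, where $W\ge1$. A *solution* is an $x\in\{0,1\}^n$ with $\sum_jx_jw_j=w$. Put
$$D=2(n+1)W,\qquad \eta=\frac1{100n^2D}.$$
For $q>2n+1$, form the following tree with $N=4q+2n\le5q$ tips.

```
  u_0 ──── u_1 ──── u_2 ── ... ── u_n ──── anchor B
   │        │        │             │
anchor A   c_1      c_2           c_n
```

Both anchors have size $q$. Node $u_j$ has date $-6n/(n+j)$, so the root $u_0$ has date $-6$ and $u_n$ has date $-3$. We write $u_{n+1}$ for the top node of $\mathcal B$. Each $c_j$ is a cherry at date $-1$, with tips $(j,0)$ and $(j,1)$ at date $0$.

We now prescribe tip means $m$. They vanish on $\mathcal A$. With $\mathbf 1$ denoting the all-ones vector, the cherries $c_j$ have means
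$$m_{j,x}=\frac1n\Big(j\mathbf 1+\frac{xw_j}D\Big),\qquad x\in\{0,1\}.$$
On $\mathcal B$ the means follow the affine function $\ell$ determined by
$$\ell(0)=\frac{n+1}n\mathbf 1,\qquad 2n\,\ell(-3)=S:=\frac1n\Big(\sum_{j=1}^nj\mathbf 1+\frac wD\Big).$$

A configuration $\delta$ encodes a vector $x(\delta)$. We set $x_j(\delta)=1$ if the branch to $(j,0)$ is changed, and $x_j(\delta)=0$ otherwise. In either case, tip $(j,x_j(\delta))$ inherits.

**Claim 2.**

*(a) For every solution $x$, some parameter has tip means $m$, root trait $0$, rates of norm at most $4$, $K=2n+1$ and $x(\delta)=x$.*

*(b) If a parameter has $K<q$ and all its tip means are within $\eta$ of $m$, then $x(\delta)$ is a solution.*

*(c) In the unrestricted model, any $x_2,\dots,x_n\in\{0,1\}$ give an exact fit to $m$ with root trait $0$ and rates of norm at most $4$. Its $2n+2$ changed branches are $u_1,\dots,u_{n+1}$, both tips of $c_1$, and $(j,1-x_j)$ for $j\ge2$.*

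By part (c), a single exception to the rule removes the arithmetic constraint.

### 2.4 Posterior Concentration

Multiply all dates and prescribed means by $L\ge1$. This preserves drift rates and gives a tree of height $7L$. Let $Q$ be the Gaussian law on this tree with tip means $Lm$ and $P=I$. We can simulate $Q$ without knowing a solution.

Write $p_*$ for the density of $Q$ and $p_\theta$ for the likelihood. For a set $G$ of parameters, define
$$Z(G)=\int_G\frac{p_\theta(Y)}{p_*(Y)}\,d\Pi(\theta).$$
If $Z$ denotes the integral over all parameters, then $\Pi(G\mid Y)=Z(G)/Z$. For each solution $x$, let $G_x=\{K<q,\ x(\delta)=x\}$. Let $F$ be the complement of the union of these sets.

**Claim 3.** *Suppose that $M\le N$ and $\Lambda:=\min(q,\eta^2L/448)\ge\log N$. With high probability under $Q$,*
$$Z(F)\le3e^{-\Lambda/2}\qquad\text{and}\qquad Z(G_x)\ge(NL)^{-CnM^2}\ \text{ for every solution }x,$$
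*where $C$ depends only on $\sigma$ and $\phi$.*

## 3 The Trit-Flip Sampler on Two Clades

We begin with two sister clades that have different trends. Let $d$ be a multiple of 4. To a root at date $-3$, attach two complete balanced anchors $\mathcal A$ and $\mathcal B$ of size $2^d$. This tree has $N=2^{d+2}$ tips and height 4.

**Theorem 1.** *Fix any $a\ne b$. Draw one trait from the model, with rate $a$ on $\mathcal A$ and its stem and rate $b$ on $\mathcal B$ and its stem. There is a constant $c>0$ such that, with high probability:*

*(a) Each nonzero value of $\delta_{\rm root}$ has posterior probability at least $c$.*

*(b) Consider any posterior-preserving chain whose state includes $\delta$ and the rates, and in which no step alters both $\delta_{\rm root}$ and $\mu_{\rm MRCA}$. Started from the posterior, it keeps $\delta_{\rm root}$ constant for $N^{c\log N}$ steps with probability $1-o(1)$.*

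The sampler of Gill et al. (2015) updates indicators and rates in separate steps, so part (b) applies to it when $\mu_{\rm MRCA}$ is estimated. A run of polynomial length then reports certainty about which clade changed, although the posterior supports both.

This example has a simple remedy. One can propose moving the root change to the other child and resetting $\mu_{\rm MRCA}$ so that all observed branches keep their rates. The likelihood is unchanged, and the proof shows that the acceptance probability is bounded below on both modes. We next show that no collection of local remedies works in general.

## 4 Local Samplers

A posterior-preserving Markov chain is *$r$-local* if each step alters at most $r$ entries of $\delta$. It may update all continuous parameters jointly or integrate them out, and its proposals may depend on the data. Mixing time refers to total variation distance $1/4$.

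**Theorem 2.** *Fix $r\ge1$. There are constants $c,C>0$ with the following property. Let $N=4q+2r+2$ be large, and let $C\log N\le L\le N$. There is a tree of height $7L$ with two sampling dates, and there are two one-trait parameters with the same data law. Their configurations $\delta^0,\delta^1$ have $2r+3$ changes each, and their rates lie in $[-4,4]$. For data from this law, with high probability:*

*(a) Every $r$-local chain has mixing time at least $e^{cL}$. This holds from an initial law whose density relative to the posterior is at most $N^C$.*

*(b) In the unrestricted model, consider the Metropolis chain on $\delta$ that integrates out the continuous parameters and proposes a uniformly chosen new state at a uniformly chosen node. It travels from $\delta^0$ to $\delta^1$ and back in expected time at most $N^C$.*

The mixing time is therefore superpolynomial once $L/\log N\to\infty$, and exponential when $L=N$. Part (b) shows that the inheritance rule creates the barrier between the two modes. Unlike those of Section 3, these modes also disagree about rates on observed branches.

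## 5 Arbitrary Algorithms

### 5.1 Posterior Computation

Dates are rational numbers written in binary. An algorithm may read as many digits of the data as it wishes, at one step per digit. An input has *magnitude $B\ge2$* if its branch lengths lie in $[1/B,B]$ and its trait values lie in $[-B,B]$.

We ask very little of a sampler. It *succeeds* on a tree and true parameter if, with probability at least $1/2$ over the data, its output law is within total variation distance $1/2$ of the posterior of $\delta$.

**Theorem 3.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and fix $\varepsilon\in(0,1)$. Consider trees with two sampling dates in either of these settings:*

- *$M=1$, with no bound on the magnitude;*
- *$M\le N^\varepsilon$, with magnitude $N^2$.*

*(a) No randomized polynomial-time sampler succeeds on all data laws from the model that have at most $N^\varepsilon$ changes and rates of norm at most $4$.*

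*(b) No randomized polynomial-time algorithm approximates the marginal likelihood of every input within a factor $e^{N/25}$ with probability at least $2/3$.*

For random data, a magnitude bound is understood to hold with high probability.

The theorem leaves open the case of few traits and moderate magnitude. There, peeling can be extended to sum over the changes, and we can determine the best possible order of the exponent. The *randomized exponential time hypothesis* states that, for some $c_0>0$, no bounded-error algorithm decides 3-SAT with $\nu$ clauses in time $O(2^{c_0\nu})$. This formulation is equivalent to the usual one by the sparsification lemma (Impagliazzo et al., 2001).

**Theorem 4.** *Let $P=I$ be known.*

*(a) For any input of magnitude $B$, with any sampling dates, and any $\zeta\in(0,1)$, time $(NMB/\zeta)^{O(M)}$ suffices to compute the marginal likelihood within relative error $\zeta$. It also suffices to sample $\delta$ within total variation distance $\zeta$ of its posterior.*

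*(b) Under the randomized exponential time hypothesis, there is a constant $c>0$ such that, for every fixed $M$, no sampler with running time $O((NB)^{cM})$ succeeds on all data laws from the model on trees with two sampling dates.*

The algorithm in part (a) uses numerical peeling, as developed for other trait models by Hiscott et al. (2016). We include it to show that part (b) is sharp.

### 5.2 The Number of Changes

The effect of the rule is clearest without noise. Given rational tip means, let $K_{\min}$ be the fewest changes that reproduce them, with the root trait and $\mu_{\rm MRCA}$ free. Let $K_{\rm free}$ be the corresponding number for the unrestricted model. We always have $K_{\min}\le N-1$, since one can place a change at every node and aim each new line at the tip that inherits it.

**Theorem 5.**

*(a) For one trait, two sampling dates and any fixed $\varepsilon\in(0,1)$, it is NP-hard to distinguish $K_{\min}\le N^\varepsilon$ from $K_{\min}\ge N/5$. This remains true on inputs with $K_{\rm free}\le N^\varepsilon$.*

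*(b) For one sampling date and any $M$, the number $K_{\min}$ is computable in polynomial time.*

*(c) For any sampling dates and any $M$, the number $K_{\rm free}$ can be approximated within a factor of 3 in polynomial time.*

Part (b) is the correspondence of Bastide et al. (2017), restated for drift. Together with part (c), it shows that the gap in part (a) needs both serial sampling and the inheritance rule.

## 6 Discussion

The inheritance rule makes the rates identifiable for a given configuration, and nothing here contradicts that result. It also ties every line to a tip, so that an error in an ancestral mean cannot be corrected inside a serially sampled clade by a few changes. Theorems 2 and 5 measure the cost. A single forbidden double change can separate polynomial from exponential passage time between modes, or $N^\varepsilon$ changes from $N/5$.

Our trees are constructed, and the results do not show that any published analysis failed to converge. Theorem 1 needs only bounded height and two distinct rates. The other sampling bounds use chosen rates and long branches, on which drift dominates diffusion. Throughout, the tree is fixed and all traits share their change locations.

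Two modifications follow from the examples. Samplers should include moves that transfer a change between siblings while holding descendant rates fixed. Models could also permit occasional double changes. We have not shown that posterior sampling is easy in the unrestricted model, and its complexity remains open. So does the mixing time of the original model on typical coalescent trees.

## Appendix

### A Rigidity and the Encoding

**Proof of Claim 1:** Put $e(v)=f(v)-\ell(h_v)$. At a cherry $v$ with $\delta_v=0$ and tips $s_0,s_1$ at dates $0,1$, we have $e(v)=2e(s_0)-e(s_1)$. Hence $\|e(v)\|\le3\eta$.

Now let $v$ be any internal node of the anchor, and let $s$ be a tip that inherits the line of branch $v$. Then
$$e(pa(v))=\rho\,e(v)-(\rho-1)e(s),\qquad \rho=\frac{h_s-h_{pa(v)}}{h_s-h_v}.$$
Because $h_s\ge0>h_v$, we have $1\le\rho\le|h_{pa(v)}|/|h_v|$. Therefore
$$\frac{\|e(pa(v))\|+\eta}{|h_{pa(v)}|}\le\frac{\|e(v)\|+\eta}{|h_v|}.$$
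The right side is at most $4\eta$ at the unchanged cherry. Iterating up to $u$ proves the first assertion.

The stem's line minus $\ell$ is affine. Its norm is at most $4\eta|h_u|$ at date $h_u$, and at most $\eta$ at date $0$ or $1$. Interpolation proves the second assertion. ∎

**Proof of Claim 2:** Let $y_j$ be the value at date $0$ of the line of branch $u_j$. For $0\le j\le n$, put $s_j=(n+j)/(6n)=-1/h_{u_j}$. For $1\le j\le n$, evaluating the line at both ends of its branch and eliminating the slope gives
$$s_jf(u_j)-s_{j-1}f(u_{j-1})=(s_j-s_{j-1})y_j=\frac{y_j}{6n}.\tag{1}$$
Summing over $j$ gives
$$\sum_{j=1}^ny_j=2nf(u_n)-nf(u_0).\tag{2}$$

(a) Set $f(u_0)=\mu_{\rm MRCA}=0$. Change the branches $u_1,\dots,u_{n+1}$ and $(j,1-x_j)$ for $1\le j\le n$. This respects the rule, and $\mathcal A$ has mean zero.

Choose the rates on $u_1,\dots,u_n$ successively so that $y_j=m_{j,x_j}$. Each tip $(j,x_j)$ then has its prescribed mean, and its sibling is fitted by its own change. Since $x$ is a solution, $\sum_jy_j=S$. By (2), $f(u_n)=\ell(-3)$, so giving $u_{n+1}$ the slope of $\ell$ fits $\mathcal B$.

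By (1), the values $f(u_j)$ and $f(c_j)$ for $j\le n$ are convex combinations of $0,y_1,\dots,y_n$. These vectors, the $m_{j,x}$ and $\ell(0)$ all have norm at most 2. Each line used thus has norm at most 2 at two dates at least one unit apart. All rates therefore have norm at most 4.

(c) Repeat this construction with $y_j=m_{j,x_j}$ for $j\ge2$ and
$$y_1=S-\sum_{j\ge2}y_j=\frac1n\Big(\mathbf 1+\frac{w-\sum_{j\ge2}x_jw_j}D\Big).$$
This vector has norm at most 2. The two tips of $c_1$ are fitted by their own changes.

(b) Since $K<q$, each anchor has an unchanged cherry. Claim 1 gives
$$\|f(u_0)\|\le24\eta,\qquad\|f(u_n)-\ell(-3)\|\le12\eta,\qquad\|y_{n+1}-\ell(0)\|\le12\eta.$$
By (2), $\|\sum_{j\le n}y_j-S\|\le48n\eta$.

Write $x=x(\delta)$, and set $x_{n+1}=0$, $w_{n+1}=0$ and $m_{n+1,0}=\ell(0)$. At each $u_j$ with $1\le j\le n$, at least one child inherits. If $c_j$ does, then $y_j$ is the mean of tip $(j,x_j)$. If $u_{j+1}$ does, then $y_j=y_{j+1}$. Hence $y_j$ is within $12\eta$ of $m_{k(j),x_{k(j)}}$ for some $k(j)\in\{j,\dots,n+1\}$. Substituting and multiplying by $n$ gives
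$$\Big\|\sum_{j=1}^n(k(j)-j)\mathbf 1+\frac1D\Big(\sum_{j=1}^nx_{k(j)}w_{k(j)}-w\Big)\Big\|\le60n^2\eta=\frac{0.6}D.$$

The second term has norm at most $1/2$, and $D\ge4$. The nonnegative integer $\sum_j(k(j)-j)$ is therefore zero, so $k(j)=j$ for all $j$. The integer vector $\sum_jx_jw_j-w$ now has norm at most $0.6$, and it vanishes. ∎

### B Posterior Bounds

We use the testing and prior mass argument of Schwartz (1965). In the next two claims, the tree is arbitrary and $Q$ is a data law with $P=I$. We define $Z(\cdot)$ relative to $Q$ as in Section 2.4.

Let $E_0$ be the event that every column $e$ of $Y-\mathbb E_QY$ satisfies $e^\top V^{-1}e\le2N$. Chernoff bounds give
$$\Pr(\chi_N^2>2N)\le e^{-N/7},\qquad\Pr(\chi_N^2\le N/4)\le e^{-N/4},\qquad\Pi(K\ge k)\le4e^{-k}.\tag{3}$$

**Definition:** Fix $J$ linear statistics, each involving one column of $Y$ and having variance at most 1 under $Q$. A parameter is *$\gamma$-separated* if, under it, the mean of some statistic differs by more than $\gamma$ from its mean under $Q$.

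**Claim 4.** *Suppose that the members of $G$ that are not $\gamma$-separated have prior mass at most $\beta_0$. Put $\beta=\beta_0+e^{-\gamma^2/64}+e^{-N/4}$. Then $E_0$ holds and $Z(G)\le\sqrt\beta$, except with $Q$-probability at most*
$$\sqrt\beta+2Je^{-\gamma^2/8}+Me^{-N/7}.$$

**Proof:** Let $E$ be the event that $E_0$ holds and all the statistics are within $\gamma/2$ of their $Q$-means. Then $Q(E^c)\le2Je^{-\gamma^2/8}+Me^{-N/7}$.

Suppose that $\theta$ is separated by a statistic of column $k$. If $(P^{-1})_{kk}\le8$, that statistic has variance at most 8, so $\Pr_\theta(E)\le e^{-\gamma^2/64}$. Otherwise, $E_0$ requires a noncentral $\chi^2_N$ variable to be at most $N/4$. Such a variable stochastically dominates the central one, so $\Pr_\theta(E)\le e^{-N/4}$.

By Fubini's theorem,
$$\mathbb E_Q[\mathbf 1_EZ(G)]=\int_G\Pr\nolimits_\theta(E)\,d\Pi(\theta)\le\beta.$$
Markov's inequality completes the proof. ∎

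**Claim 5.** *Suppose that $N$ is large, $M\le N$, terminal branches have length at least 1, and the height is at most $H$. In either model, let $\theta_0$ have data law $Q$, root trait $0$, $k$ changes and rates of norm at most $A$. On $E_0$, its configuration $\delta_0$ satisfies*
$$Z(\{\delta=\delta_0\})\ge(NH)^{-C(k+1)M^2},$$
*where $C$ depends only on $A$, $\sigma$ and $\phi$.*

**Proof:** Put $\rho=(NH)^{-5}$. Consider parameters with configuration $\delta_0$ whose root trait, $\mu_{\rm MRCA}$, increments $\alpha_i$ and precision matrix are entrywise within $\rho$ of those of $\theta_0$.

Their tip means differ from those of $Q$ by at most $2NH\rho$. Since $V\succeq I$, each column of means moves by at most $2N^{-7/2}$ in the $V^{-1}$ norm. Also, $P-I$ has operator norm at most $N^{-4}$.

Let $R_\theta=(Y-\mathbb E_\theta Y)^\top V^{-1}(Y-\mathbb E_\theta Y)$. On $E_0$, these bounds give
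$$\log\frac{p_\theta(Y)}{p_*(Y)}=\frac N2\log\det P-\frac12\operatorname{tr}(PR_\theta)+\frac12\operatorname{tr}R_{\theta_0}=O(N^{-2}).$$

It remains to bound the prior mass. There are at most $(2N)^k/k!$ configurations with $k$ changes, so $\Pi(\delta_0)\ge\frac12\big(\frac{\log2}{2N}\big)^k$. The Gaussian coordinates contribute at least $(c\rho)^{M(k+2)}$ for a constant $c>0$.

If $P$ is unknown, its density is $e^{-\operatorname{tr}P/2}$ divided by $2^{M(M+1)/2}\Gamma_M((M+1)/2)$, where $\Gamma_M$ is the multivariate gamma function. It therefore contributes at least $(c\rho/M)^{M^2}$. Multiplying these bounds proves the claim. ∎

**Proof of Claim 3:** Use the $NM$ statistics $Y_{ik}/\sqrt{7L}$, with $\gamma=\eta\sqrt{L/7}$. By Claim 2(b), applied after dividing dates and means by $L$, every member of $F$ with $K<q$ is separated.

By (3), we may take $\beta_0=4e^{-q}$. Since $q\le N/4$, we get $\beta\le6e^{-\Lambda}$. The exceptional probability in Claim 4 tends to zero because $\Lambda\ge\log N$ and $\gamma^2/8\ge8\Lambda$. This proves the upper bound. Claims 2(a) and 5 give the lower bound for all solutions simultaneously on $E_0$. ∎

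### C Mixing

**Proof of Theorem 1:** Let $\mu_{\mathcal A},\mu_{\mathcal B}$ be the rates on the two stems. Put $\epsilon=|a-b|/3$ and
$$G=\{|\mu_{\mathcal A}-a|\le\epsilon,\ |\mu_{\mathcal B}-b|\le\epsilon\}.$$
We first show that $G^c$ has very small posterior mass.

Put $j=d/2$, and measure depth from the top node of each anchor. For each node at depth $j$, sum the late-minus-early tip differences over its $2^j$ cherries, and divide by $\sqrt{3\cdot2^j}$. These $2^{j+1}$ statistics have variance 1 under the true law. If all branches below the node have rate $\mu$, its statistic has mean $\mu\sqrt{2^j/3}$. Take $\gamma=\epsilon\sqrt{2^j/3}$.

Call a configuration *sparse* if $K<2^{j/2}$ and fewer than $j/2$ changes occur at anchor nodes of depth less than $j$. We show that every parameter in $G^c$ with a sparse configuration is separated.

Let $\kappa(v)$ count the changes at nodes of depth less than $j$ in the subtree of $v$, including $v$ itself. If $\kappa(v)>0$, then $v$ has an inheriting child with smaller $\kappa$. When $\delta_v\ne0$, its one inheriting child will do. When $\delta_v=0$, both children inherit and one has count at most $\kappa(v)/2$.

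Starting at the top of either anchor, we therefore reach a node with $\kappa=0$ in fewer than $j/2$ inheriting steps. This node has at least $2^{j/2}$ descendants at depth $j$, all carrying the stem's rate. Since $K<2^{j/2}$, one of their subtrees has no change. If the stem's rate is wrong by more than $\epsilon$, the statistic of that subtree separates the parameter.

Next we bound the prior probability of not being sparse. Write $(z)_s$ for a falling factorial. Any $s$ specified nodes all have changes with probability $\mathbb E(K)_s/(N-1)_s$, and $\mathbb E(K)_s\le(\log2)^s\le1$. Fewer than $2^{j+1}$ anchor nodes have depth less than $j$. A union bound with $s=j/2$, together with (3), gives
$$\Pi(\text{not sparse})\le\Big(\frac{2^{j+1}}{N-1}\Big)^{j/2}+4e^{-2^{j/2}}\le2^{-d^2/8}+4e^{-2^{d/4}}.$$
With high probability, Claim 4 gives $Z(G^c)=O(2^{-d^2/16})$ and Claim 5 gives $Z\ge N^{-O(1)}$. Hence
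$$\Pi(G^c\mid Y)\le N^{-\Omega(\log N)}.\tag{4}$$

On $G$ the stem rates differ, so exactly one stem inherits. This splits $G$ into two parts, according as $\mu_{\rm MRCA}=\mu_{\mathcal A}$ or $\mu_{\rm MRCA}=\mu_{\mathcal B}$. Moving the root change to the other stem, with
$$(\mu_{\rm MRCA},\alpha)\mapsto(\mu_{\rm MRCA}+\alpha,-\alpha),$$
is a volume-preserving bijection between the parts. It preserves the likelihood. It multiplies the prior density by $\exp\{\pm(\mu_{\mathcal A}^2-\mu_{\mathcal B}^2)/(2\sigma^2)\}$, which is bounded above and below on $G$. With (4), this proves (a).

A direct step between the parts alters both $\delta_{\rm root}$ and $\mu_{\rm MRCA}$. A chain as in (b) must therefore visit $G^c$ if $\delta_{\rm root}$ is to vary. In stationarity, it does so within $T$ steps with probability at most $(T+1)\Pi(G^c\mid Y)$. By (4), this proves (b). ∎

**Proof of Theorem 2:** Use Section 2.3 with $M=1$, $n=r+1$ and
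$$w_1=\dots=w_r=1,\qquad w_{r+1}=-r,\qquad w=0.$$
The only solutions are the all-zero and all-one vectors. Claim 2(a) supplies the two parameters. Write $G_0,G_1$ for the corresponding sets.

Since $L\le N\le5q$, we have $\Lambda\ge c_1L$ for some $c_1>0$ depending on $r$. With high probability, Claim 3 gives
$$Z(F)\le3e^{-c_1L/2},\qquad Z(G_0),Z(G_1)\ge N^{-C_1},$$
where $C_1$ does not depend on the constant $C$ of the theorem. Also $Z\le N$ with high probability, because $\mathbb E_QZ=1$. For large enough $C$, each $G_i$ thus has posterior mass at least $N^{-C}$, and $Z(F)/Z(G_i)\le e^{-c_1L/3}$.

(a) Choose $G_i$ with posterior mass at most $1/2$, and start from the posterior conditioned on it. By invariance, the chain is in $F$ at any given time with probability at most $Z(F)/Z(G_i)$.

Members of $G_0$ and $G_1$ differ at all $r+1$ cherries $c_j$. An $r$-local chain can therefore leave $G_i$ only through $F$. It remains in $G_i$ for $e^{c_1L/4}$ steps with probability $1-o(1)$. During that time, its distance from the posterior is at least $1/2-o(1)$.

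(b) Starting from $\delta^0$, give both tips of $c_1$ a change. Switch $c_2,\dots,c_n$ one at a time, and then set $c_1$ to its state in $\delta^1$. By Claims 2(a), 2(c) and 5, and the bound $Z\le N$ in the unrestricted model, every configuration on this path has posterior mass at least $N^{-O(1)}$ with high probability.

For the Metropolis chain, neighboring configurations have conductance
$$\frac{\min\{\Pi(\delta\mid Y),\Pi(\delta'\mid Y)\}}{3(N-1)}.$$
For a finite irreducible reversible chain with conductances normalized in this way, commute time equals effective resistance. This is at most the sum of reciprocal conductances along any connecting path (Levin and Peres, 2017, Chapters 9–10). Our path has $n+1$ edges, which proves (b). ∎

### D Complexity

**Proof of Theorems 3 and 4(b):** Take a 3-SAT formula with $\nu$ clauses. For each clause, introduce two new binary variables and require that they and the three literals sum to 3. Here a negated variable $x$ is written $1-x$. The resulting $\nu$ equations in $n\le5\nu$ binary unknowns are solvable exactly when the formula is satisfiable.

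Given $1\le M\le\nu$, divide the equations into $M$ groups of size at most $\lceil\nu/M\rceil$. Add the equations of each group with weights $1,4,4^2,\dots$. Each original residual is an integer in $[-3,2]$. Successive reduction modulo 4 shows that a weighted sum vanishes only if all its residuals do. We obtain an equivalent instance of Section 2.3 with $W=4^{\lceil\nu/M\rceil}$.

Choose a fixed integer $k\ge\max(7,2/\varepsilon)$, and set $q=\nu^k$ and $L=448q/\eta^2$. Then
$$\Lambda=q,\qquad L=O(\nu^6q\,16^{\nu/M}),\qquad nM^2\log(NL)=O(\nu^3\log\nu)=o(q).$$
The tree and its means can be written down in time polynomial in $\nu$. Draw $Y$ from $Q$. With high probability, the input has magnitude $B=10L$. For $M=\nu$ and large $\nu$, we have $B\le N^2$ and $M\le N^\varepsilon$. The choices $M=1$ and $M=\nu$ thus give the two settings of Theorem 3.

An algorithm running for $T$ steps reads at most $T$ digits of each observation. We can simulate these digits within total variation error $o(1)$ in time polynomial in $T$ and $\nu$. We stop the algorithm if it exceeds its promised running time.

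*Sampling.* Suppose that the formula is satisfiable. By Claim 2(a), $Q$ is a law of the model with $2n+1\le N^\varepsilon$ changes and rates of norm at most 4. By Claim 3, with high probability,
$$\Pi(F\mid Y)\le e^{-q/2+o(q)}.$$
A successful sampler therefore returns a $\delta$ that encodes a solution with probability at least $1/4-o(1)$. We can check its answer directly, so repetition decides satisfiability with bounded error. This proves Theorem 3(a).

*Marginal likelihood.* The marginal likelihood is $Zp_*(Y)$, and $p_*$ is an explicit Gaussian density. With high probability, Claim 3 gives $Z\ge e^{-o(q)}$ for a satisfiable formula and $Z\le3e^{-q/2}$ for an unsatisfiable one. An approximation within $e^{N/25}\le e^{q/5}$ separates these cases at the threshold $e^{-q/4}$. This proves Theorem 3(b).

*Fixed dimension.* For fixed $M$, take $\varepsilon=1/2$. Then
$$(NB)^{cM}\le\nu^{O(M)}16^{c\nu}.$$
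A sampler with this running time would decide satisfiability in time $\nu^{O(M)}2^{O(c\nu)}$, with an absolute constant in the last exponent. For small $c$, this contradicts the hypothesis and proves Theorem 4(b). ∎

**Proof of Theorem 4(a):** Write $g_t$ for the density of $\mathcal N(0,tI)$. Fix $\delta$, and let $z$ collect the traits $X_v$ at internal nodes, $\mu_{\rm MRCA}$ and the rates on changed branches. With $X_i=Y_i$ at tips, the joint density of $z$ and $Y$ is
$$g_{1/\phi}(X_{\rm root})\,g_{\sigma^2}(\mu_{\rm MRCA})\prod_ig_{t_i}(X_i-X_{pa(i)}-t_i\mu_i)\prod_{i\text{ changed}}g_{\sigma^2}(\mu_i-\mu_{pa(i)}).\tag{5}$$

As a function of $z$, this is proportional to $\exp(-\frac12\|Az-b\|_2^2)$, with one block of rows for each factor. There is a number $\Gamma=(NMB)^{O(1)}$, independent of $\delta$, that bounds the dimension of $z$, $\|A\|_2$ and $\|b\|_2$, and satisfies $\|z\|_2\le\Gamma\|Az\|_2$ for all $z$. The last inequality holds because summing along paths from the root recovers first the rates and then the internal traits from $Az$.

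The normalized Gaussian density thus has mean of norm at most $\Gamma^2$ and covariance at most $\Gamma^2I$. Put $\xi=\zeta/10$ and $R=\lceil2\Gamma^2/\xi\rceil$. By Markov's inequality, the cube with sides $[-R,R]$ has mass at least $1-\xi$.

On this cube, the log density has gradient of norm at most $2\Gamma^3R$. It therefore varies by at most $\xi$ on each grid cell of side $\Delta=1/\lceil2\Gamma^4R/\xi\rceil$. For every $\delta$, the Riemann sum of (5) lies between $(1-\xi)e^{-\xi}$ and $e^\xi$ times its integral. The grid has $(NMB/\zeta)^{O(1)}$ points per coordinate.

We sum over the grid and over $\delta$ by peeling. Messages are polynomials in a variable $s$ that counts changes. For grid vectors $X,\mu$, define
$$\Psi_i(X,\mu)=\begin{cases}g_{t_i}(Y_i-X-t_i\mu)&\text{if }i\text{ is a tip},\\[2pt]\Delta^M\sum_{X'}g_{t_i}(X'-X-t_i\mu)\,\Phi_i(X',\mu)&\text{otherwise},\end{cases}$$
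$$\Psi_i'(X,\mu)=s\,\Delta^M\sum_{\mu'}g_{\sigma^2}(\mu'-\mu)\,\Psi_i(X,\mu').$$
At a node $v$ with children $i,j$, put
$$\Phi_v=\Psi_i\Psi_j+\Psi_i'\Psi_j+\Psi_i\Psi_j'.$$
At the root, sum against $\Delta^{2M}g_{1/\phi}(X)g_{\sigma^2}(\mu)$. Then weight the coefficient of $s^k$ by the prior probability of a single configuration with $k$ changes.

This takes time $(NMB/\zeta)^{O(M)}$ and approximates the marginal likelihood as required. Tracing back through the sums samples $\delta$ in proportion to its approximate weight. The uniform relative error bound then gives the total variation bound. All terms are nonnegative, so floating-point arithmetic with polynomially many bits suffices. ∎

**Proof of Theorem 5:** (a) Apply Section 2.3 with $M=1$ to an instance of Subset Sum, which is NP-complete (Karp, 1972). Take $q=(2n+2)^{\lceil1/\varepsilon\rceil}$. By Claim 2, a solvable instance has $K_{\min}\le2n+1\le N^\varepsilon$, and an unsolvable one has $K_{\min}\ge q\ge N/5$. Both have $K_{\rm free}\le2n+2\le N^\varepsilon$.

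(b) Label each node by the value of its branch's line at the sampling date. Tips receive their means, and labels differ only across changed branches. Thus $K_{\min}$ is at least the parsimony score of the tip means, regarded as unordered states.

Conversely, take a most parsimonious labeling. In postorder, whenever a node's label differs from those of both children, replace it by a child's label. This does not increase the score. Starting from any root trait, aim each branch's line at its label on the sampling date. Equal parent and child labels give equal rates, so the rule holds. Hence $K_{\min}$ equals the parsimony score, which Fitch's algorithm computes.

(c) Label the nodes by affine functions, requiring the label of each tip $i$ to pass through its prescribed mean at date $h_i$. Call a branch *cut* if its ends have different labels, and let $J$ be the least possible number of cut branches. Labeling by the lines of an optimal unrestricted parameter shows that $J\le K_{\rm free}$.

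In each component left by removing the cut branches, the label may be replaced by a line through two data points with different dates, or by a constant line through one data point. So $O(N^2)$ labels suffice, and Sankoff's algorithm finds an optimal labeling $(\ell_v)$ in polynomial time.

Set $f(v)=\ell_v(h_v)$, interpolate linearly on branches, and let $\mu_{\rm MRCA}$ be the slope of the root label. An uncut branch has the slope of its label. Changes are therefore needed only on the $J$ cut branches and on their at most $2J$ children. This gives an unrestricted fit with at most $3J\le3K_{\rm free}$ changes. ∎
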